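# On the Escape Time of Fixed Gain Recursive Estimation Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long Ljung's recursive estimator, run with a small fixed gain $\lambda$ and driven by Gaussian white noise, stays in a compact set. We assume jointly stable state matrices, an excitation condition, and a Lyapunov function for the averaged differential equation. We then identify the limit of $\lambda\log\tau$, where $\tau$ is the escape time, for all but countably many sets of any strictly nested family. Besides the frozen-parameter system, the limit involves a minimum energy problem for the deterministic algorithm with gain one. The frozen-parameter system alone gives the right exponent for small neighborhoods of the true parameter, but not in general. For the LMS estimator of a stable autoregression, the exponent of a ball of radius $r$ is exactly $r^2$ up to one half of the complex stability radius. If the coefficients are nonnegative, the frozen-parameter exponent is wrong for every radius between this threshold and the stability radius.

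**Key words:** recursive estimation, fixed gain, escape time, large deviations, averaging principle, LMS algorithm

**AMS Subject Classifications:** 60F10, 62L20, 93E12

## 1 Introduction

The aim of this paper is to determine how long a fixed gain recursive estimator stays near the true parameter of a linear stochastic system. We use the general scheme of Ljung [13] in the fixed gain form studied by Gerencsér [10]. In this scheme a linear filter, whose coefficients depend on the current estimate, feeds a quadratic correction term.

The analysis in [10] compares the algorithm with the frozen-parameter system, in which the estimate inside the filter is held constant. The noise is bounded there, and Theorem 3.1 of [10] concludes that the estimator never leaves a compact domain if a certain margin is large enough. We shall see that under a natural excitation condition no margin is large enough. So one has to ask when the estimator leaves, and whether the frozen-parameter system predicts this time.

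Moment bounds for the tracking error were developed further in [6]. Escape times belong to the large deviation theory of averaging and stochastic approximation (cf. [9, Ch. 7], [8], [11], [1]), which has been applied to least squares learning in [7] and [17]. Slow variables forced by a quadratic function of a Gaussian process were considered in continuous time in [4]. In all these works the exponent is computed from the frozen-parameter system. The matching upper and lower bounds known to us require increments that are bounded or have all exponential moments, and a quadratic function of Gaussian noise is not of this kind.

Some effects of such tails are known. For independent increments the optimal paths may have jumps [14]. Large deviations of Gaussian quadratic forms were determined in [3] and [5], and [3] shows that a boundary term changes the rate function of an off-line estimator of an autoregression. The repeated amplification of errors by large dependent regressors is studied, from the point of view of stationary moments, in [12].

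The new feature of the recursive problem is feedback. Noise samples of size $\lambda^{-1/2}$ move the estimate by an amount of order one within the memory of the filter, so the parameter cannot be frozen. We find the exponent which takes these events into account. We also show that it can be strictly smaller than the frozen-parameter exponent, and for a class of LMS estimators we find exactly where the two separate. The general results are proved in Section 2, and the application is given in Section 3.

Consider the recursion
$$x_{n+1}=A(\theta_n)x_n+B(\theta_n)e_n,\qquad \theta_{n+1}=\theta_n+\lambda Q(\theta_n,x_{n+1}),\qquad x_0=0,\tag{1.1}$$
where $\theta_n\in\mathbb R^p$ and $e_n\in\mathbb R^m$. The components of $Q(\theta,x)$ are $x^TQ_i(\theta)x$, with symmetric matrices $Q_i(\theta)$. This is the scheme (3.7), (3.8) of [10] with a constant true parameter $\theta^*$, except that $Q$ may depend on $\theta$. For a compact set $D\subset\mathbb R^p$ let
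$$\tau=\inf\{n\ge0:\theta_n\notin D\}.$$

**Condition 1.1** The functions $A,B,Q_i$ are bounded and Lipschitz continuous on $\mathbb R^p$. In a suitable fixed basis of the state space, $\|A(\theta)\|\le a$ for all $\theta$, where $0<a<1$.

This joint stability requirement is stronger than the stability condition of [10]. Only the values on $D$ affect $\tau$, so coefficients given near $D$ may be extended with a cutoff function.

**Condition 1.2** The vectors $e_n$ are independent, and their law is $N(0,I)$ conditioned on $|e_n|\le\kappa$, where $0<\kappa\le\infty$.

Thus $\kappa=\infty$ is the Gaussian case, and $\kappa<\infty$ gives bounded noise as in [10]. The frozen-parameter system is described by the Hermitian matrices
$$M(\theta,v,\omega)=\Phi^*\Big(\sum_i v_iQ_i(\theta)\Big)\Phi,\qquad \Phi=(I-A(\theta)e^{i\omega})^{-1}B(\theta),\qquad v\in\mathbb R^p.$$
For Gaussian noise its mean field $G$ and its Hamiltonian $\Lambda$ are defined by
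$$v\cdot G(\theta)=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}M\,d\omega,\qquad \Lambda(\theta,v)=-\frac1{4\pi}\int_0^{2\pi}\log\det(I-2M)\,d\omega .$$
We set $\Lambda=\infty$ unless $2M\le I$ for all $\omega$. The function $\Lambda$ is convex in $v$, and uniformly in $\theta$
$$\Lambda(\theta,v)\ge v\cdot G(\theta),\qquad \Lambda(\theta,v)=v\cdot G(\theta)+O(|v|^2)\quad\text{as }v\to0.\tag{1.2}$$

**Condition 1.3** For every $\theta\in D$ and $v\ne0$ there is an $\omega$ at which $M(\theta,v,\omega)$ has a positive eigenvalue.

This says that the noise can push the estimate in every direction. For scalar prediction error methods it follows from the nonsingularity of the Fisher information (cf. Section 3).

**Condition 1.4** We have $\theta^*\in\operatorname{int}D$ and $G(\theta^*)=0$. There is a $C^1$ function $L$ with $\nabla L\cdot G<0$ on $D\setminus\{\theta^*\}$. The initial value $\theta_0\in D$ is either $\theta^*$ or satisfies $L(\theta_0)<\min_{\partial D}L$.

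The filter is linear and $Q$ is quadratic, so the gain can be moved into the noise. With $\xi_n=\sqrt\lambda\,x_n$ and $u_n=\sqrt\lambda\,e_n$, (1.1) becomes
$$\xi_{n+1}=A(\theta_n)\xi_n+B(\theta_n)u_n,\qquad \theta_{n+1}=\theta_n+Q(\theta_n,\xi_{n+1}).\tag{1.3}$$
Let $u=(u_0,u_1,\dots)$ be a deterministic input with finitely many nonzero terms, and put $\|u\|^2=\sum|u_n|^2$. The solution of (1.3) with $\xi_0=0$ and $\theta_0=\theta$ will be called a *burst* from $\theta$. Along a burst $\theta_n$ converges to a limit, which we denote by $\Psi(\theta,u)$.

**Definition** A *frozen barrier* for $D$ is a Lipschitz function $J:\mathbb R^p\to[0,\infty)$ which vanishes outside $D$ and satisfies
$$\Lambda(\theta,-\nabla J(\theta))\le0\quad\text{for almost all }\theta.\tag{1.4}$$
It is a *barrier* if, in addition, every burst satisfies
$$J(\theta)\le\tfrac12\|u\|^2+J(\Psi(\theta,u)),\tag{1.5}$$
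$$J(\theta)\le\tfrac12\|u\|^2\quad\text{if }\theta_n\notin D\text{ for some }n.\tag{1.6}$$
The suprema of $J(\theta^*)$ over frozen barriers and over barriers are denoted by $\overline V(D)$ and $V(D)$, respectively. We write $V^-(D)$ for the supremum of $V(D')$ over compact sets $D'\subset\operatorname{int}D$.

The number $\overline V(D)$ is the usual quasipotential, written in Hamilton–Jacobi form. Inequalities (1.5) and (1.6) are dissipation inequalities in the sense of [16] for the algorithm with gain one. Clearly $V$ is monotone in $D$, and $V^-\le V\le\overline V$. All three are finite under Condition 1.3, because the sets $\{v:\Lambda(\theta,v)\le0\}$ are then bounded uniformly in $\theta\in D$.

**Theorem 1.1** *Assume Conditions 1.1–1.4 with $\kappa=\infty$. Then for every $\eta>0$*
$$\lim_{\lambda\to0}\mathrm P\big(V^-(D)-\eta\le\lambda\log\tau\le V(D)+\eta\big)=1,$$
*and all limit points of $\lambda\log\mathrm E\tau$ lie in $[V^-(D),V(D)]$.*

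*In particular, let $(D_r)$ be a family of sets satisfying the conditions, with $D_r\subset\operatorname{int}D_{r'}$ for $r<r'$. Then for all but countably many $r$ we have $\lambda\log\tau\to V(D_r)$ in probability and $\lambda\log\mathrm E\tau\to V(D_r)$.*

The frozen-parameter exponent is obtained if the noise is truncated first. The following result is close to the classical theory. We include it for comparison, since the same proof gives it.

**Theorem 1.2** *Under Conditions 1.1–1.3 we have $\limsup_{\lambda\to0}\lambda\log\mathrm E\tau<\infty$ for every $\kappa>0$. If Condition 1.4 also holds, then for every $\eta>0$ there is a $\kappa_0$ such that for each fixed finite $\kappa\ge\kappa_0$*
$$\lim_{\lambda\to0}\mathrm P\big(|\lambda\log\tau-\overline V(D)|\le\eta\big)=1.$$

Thus bounded noise does not confine the estimator. Moreover, if $V(D)<\overline V(D)$, then high truncation levels do not approximate the Gaussian exponent. This cannot happen close to the true parameter.

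**Corollary 1.3** *Under Conditions 1.1, 1.3 and 1.4 there is a neighborhood $U$ of $\theta^*$ such that $V^-(D_1)=V(D_1)=\overline V(D_1)$ for every compact neighborhood $D_1\subset U$ of $\theta^*$.*

Theorem 3.1 shows that it does happen farther away, and that the ratio $\overline V/V$ can be arbitrarily large.

## 2 The Proofs

We prove Theorems 1.1 and 1.2 together, in six steps, using the variables of (1.3). Put
$$q(\theta,u)=\sum_{n\ge1}Q(\theta,\overline\xi_n),\qquad \overline\xi_{n+1}=A(\theta)\overline\xi_n+B(\theta)u_n,\qquad\overline\xi_0=0.$$
This is the displacement predicted by the frozen-parameter system. Finite input blocks are always continued by zeros.

Lemma 4.1 of the Appendix gives the following estimates. Every solution of (1.3) satisfies
$$\sum_n|\xi_n|^2+\sum_n|\theta_{n+1}-\theta_n|\le c_1(|\xi_0|^2+\|u\|^2),\tag{2.1}$$
and for bursts we have
$$|\Psi(\theta,u)-\theta-q(\theta,u)|\le C\|u\|^4.\tag{2.2}$$
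If $|\xi_0|^2+\|u\|^2\le R$, and $(\theta_n')$ is the burst with the same $\theta_0$ and $u$, then
$$\sup_n|\theta_n-\theta_n'|\le C_R|\xi_0|(|\xi_0|+\|u\|).\tag{2.3}$$
If $u$ has length $n$, then (2.3), together with (2.1) applied from time $n$, gives
$$|\theta_n-\Psi(\theta_0,u)|\le C_R|\xi_0|(|\xi_0|+\|u\|)+c_1|\xi_n|^2.\tag{2.4}$$

**Step 1** *Frozen barriers for $D$ have the following properties.*

i. *One with Lipschitz constant at most $1/(2c_1)$ is a barrier.*

ii. *If $J$ is a frozen barrier and $\varepsilon>0$, then $(J-\varepsilon)^+$ is a frozen barrier for a compact subset of $\operatorname{int}D$.*

iii. *Every frozen barrier attains its maximum at $\theta^*$.*

Part i follows from (2.1), and part ii from $\Lambda(\theta,0)=0$.

For part iii we use a simple monotonicity principle. If $f$ is Lipschitz, $g$ is a continuous vector field, and $\nabla f\cdot g\ge0$ almost everywhere in an open set, then $f$ is nondecreasing along the orbits of $g$ in that set. Indeed, the mollifications of $f$ satisfy $\nabla f_\varepsilon\cdot g\ge-o(1)$ locally uniformly.

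By (1.2) and (1.4), $J$ is therefore nondecreasing along the orbits of $G$. An orbit starting where $J>0$ stays in $D$. It must accumulate at $\theta^*$, since otherwise $L$ would tend to $-\infty$ along it. This proves iii.

To prepare the upper bound, let $\pi_T^\lambda(\theta,\xi)$ be the probability that $\tau\le T/\lambda$ when (1.3) starts from $(\theta,\xi)$. Using the relaxed limits of [2], define
$$J_\kappa(\theta)=\inf_{T,\delta>0}\ \limsup_{\lambda\to0}\ \sup_{|\theta'-\theta|<\delta,\ |\xi|<\delta}\ \big(-\lambda\log\pi_T^\lambda(\theta',\xi)\big).$$
This function takes values in $[0,\infty]$, is upper semicontinuous, and vanishes outside $D$. If $F$ is compact and $c>\max_FJ_\kappa$, then a finite covering of $F$ yields $T$ and $\delta$ such that for small $\lambda$
$$\pi_T^\lambda(\theta,\xi)\ge e^{-c/\lambda}\qquad(\theta\in F,\ |\xi|<\delta).\tag{2.5}$$

A *block law* is a probability measure $\nu$ on some $(\mathbb R^m)^\ell$ which is symmetric under $e\mapsto-e$, has bounded support, and has a bounded density $f$ relative to the standard Gaussian law. Write
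$$q_\nu(\theta)=\frac1\ell\int q(\theta,e)\,d\nu(e),\qquad I_\nu=\frac1\ell\int\log f\,d\nu .$$

**Step 2** *If the block law $\nu$ is supported in $\{\max_i|e_i|\le\kappa\}$, then for $0<t\le1$*
$$J_\kappa(\theta)\le tI_\nu+\max\{J_\kappa(\theta'):|\theta'-\theta-tq_\nu(\theta)|\le C_\nu t^2\},\tag{2.6}$$
*where $C_\nu$ does not depend on $\theta,t,\kappa$. Furthermore, $J_\infty$ satisfies (1.5) and (1.6).*

Let $K=\lfloor t/(\lambda\ell)\rfloor$, and let $u/\sqrt\lambda$ consist of $K$ independent blocks $e^{(k)}$ with law $\nu$. Then $q(\theta,u)$ is the sum of $\lambda\sum_kq(\theta,e^{(k)})$ and of terms bilinear in two blocks $k<l$. The latter terms are centered, mutually orthogonal, and of size $O(\lambda a^{l-k})$. Their sum has variance $O(\lambda)$. Hence, with probability tending to one,
$$|q(\theta,u)-tq_\nu(\theta)|\le t^2,\qquad \lambda\sum_k\log f(e^{(k)})\le tI_\nu+o(1).$$
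On the support of $\nu$ the density of the true noise is at least the Gaussian density. So the true noise produces such an input with probability at least $\exp(-(tI_\nu+o(1))/\lambda)$.

Start with $|\theta_0-\theta|<t^2$ and $|\xi_0|<t^2$. For these inputs $\|u\|^2=O(t)$ and $\xi_{K\ell}\to0$, uniformly. Also $|q(\theta_0,u)-q(\theta,u)|\le Ct^2\|u\|^2$. By (2.2) and (2.4), $\theta_{K\ell}$ lies in the ball appearing in (2.6). The Markov property and (2.5) now give (2.6). An earlier escape can only help.

Next let $\kappa=\infty$ and fix a burst. For each $n$, the first $n$ terms of $\sqrt\lambda e$ fall in any given neighborhood of those of $u$ with probability at least $\exp(-(\frac12\|u\|^2+o(1))/\lambda)$. The $n$-step map of (1.3) is continuous and the complement of $D$ is open, so (1.6) follows. Since $(\theta_n,\xi_n)\to(\Psi(\theta,u),0)$, taking $n$ large and using the Markov property gives (1.5).

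**Step 3** *The upper bounds of both theorems hold.*

First we show that for any $\kappa_1>0$ the functions $J_\kappa$, $\kappa\ge\kappa_1$, have a common Lipschitz constant. By Condition 1.3 and Lemma 4.2, for each $\theta\in D$ and each unit vector $v$ there is an input with $\|u\|<\kappa_1$ and $v\cdot q(\theta,u)>0$. Conditioning the Gaussian law on a small symmetric neighborhood of $\{u,-u\}$ gives a block law with $v\cdot q_\nu(\theta)>0$. By compactness there are finitely many such laws and a $\gamma>0$ with $\max_\nu v\cdot q_\nu(\theta)\ge\gamma$ for all these $\theta$ and $v$. Let $I_0$ be the largest of their $I_\nu$.

Take $\theta\in D$ and any $\theta'$ at distance $d>0$ from it. Apply (2.6) with $t=sd$ and the law corresponding to $v=(\theta'-\theta)/d$. For small $s$ we obtain a point $\theta''$ such that
$$J_\kappa(\theta)\le sdI_0+J_\kappa(\theta''),\qquad|\theta''-\theta'|\le(1-s\gamma/2)d .$$
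The same $s$ works for all smaller $d$. Repeat this, stopping if the point leaves $D$ or reaches $\theta'$. Upper semicontinuity gives
$$J_\kappa(\theta)\le2I_0d/\gamma+J_\kappa(\theta').$$
Hence $J_\kappa$ is finite and has Lipschitz constant at most $2I_0/\gamma$.

Now let $J$ be any Lipschitz function satisfying (2.6) for all block laws. At a point of differentiability put $v=-\nabla J(\theta)$. Letting $t\to0$ gives $v\cdot q_\nu(\theta)\le I_\nu$. Choose $f$ proportional to $\exp(v\cdot q(\theta,e))$ on a ball, and let the radius tend to infinity. We get $\mathrm E\exp(v\cdot q(\theta,e))\le1$ for standard Gaussian blocks of every length. By Lemma 4.2, $\Lambda(\theta,v)\le0$.

It follows that $J_\infty$ is a barrier, and that every uniform limit point of $J_\kappa$ as $\kappa\to\infty$ is a frozen barrier. Step 1 and the Arzelà–Ascoli theorem give
$$\max J_\infty\le V(D),\qquad\limsup_{\kappa\to\infty}\max J_\kappa\le\overline V(D).$$

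Finally, take $c>\max J_\kappa$ and use (2.5) with $F=D$. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time $n\ge\sigma_i+T/\lambda$ with $|\xi_n|<\delta$. The conditional mean of $|\xi_{n+1}|$ given the past is at most $a|\xi_n|+C\sqrt\lambda$. By optional stopping, the conditional mean of $\sigma_{i+1}-\sigma_i$ is at most $T/\lambda+C$ for small $\lambda$. Since $\mathrm P(\tau>\sigma_i)\le(1-e^{-c/\lambda})^i$, we obtain
$$\mathrm E\tau\le(T/\lambda+C)e^{c/\lambda}.$$
This estimate does not use Condition 1.4. Markov's inequality gives the bounds in probability.

For the lower bounds we construct exponential supermartingales. Given a function $W$, write
$$\Delta_W(\theta,u)=W(\Psi(\theta,u))-W(\theta).$$

**Step 4** *Let $J$ be a frozen barrier, $0<\rho<\rho'<1$, and $\eta>0$. There is a compactly supported $C^1$ function $W$ such that*
$$|W+\rho J|\le\eta,\qquad\Lambda(\theta,\nabla W(\theta))\le\eta\tag{2.7}$$
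*everywhere, and such that for all $\theta$ and all sufficiently small $\|u\|$*
$$\Delta_W(\theta,u)\le\tfrac12\rho'\|u\|^2.\tag{2.8}$$
*If $J$ is a barrier, then (2.8) can be required for all $u$.*

Let $W$ be the mollification of $-\rho J$ at scale $\varepsilon$. For almost every $\theta'$ the vector $v'=-\rho\nabla J(\theta')$ satisfies $2M(\theta',v',\cdot)\le\rho I$ and, by convexity, $\Lambda(\theta',v')\le0$. Since $M$ is Lipschitz in $\theta$, for $\theta$ near $\theta'$ we have
$$2M(\theta,v',\cdot)\le(\rho+C|\theta-\theta'|)I,\qquad\Lambda(\theta,v')\le C|\theta-\theta'|,$$
where $C$ does not depend on $\varepsilon$. Convexity now gives (2.7) for small $\varepsilon$.

By (2.1), $\Delta_W(\theta,u)=v\cdot(\Psi(\theta,u)-\theta)$, where $v$ is an average of vectors $v'$ with $|\theta'-\theta|\le\varepsilon+c_1\|u\|^2$. Hence (2.2) and Lemma 4.2 give
$$\Delta_W(\theta,u)\le\tfrac12(\rho+C\varepsilon+C\|u\|^2)\|u\|^2 .$$
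This proves (2.8) for $\|u\|\le\delta$ and small $\varepsilon$, with $\delta$ independent of $\varepsilon$. For a barrier, (1.5) also gives $\Delta_W\le\frac12\rho\|u\|^2+C\varepsilon$. This proves (2.8) for $\|u\|>\delta$ once $\varepsilon$ is small.

**Step 5** *Let $W$ be a compactly supported $C^1$ function and let $\eta>0$. Assume either that $\kappa=\infty$ and (2.8) holds for all $u$, or that $\kappa_0(\eta)\le\kappa<\infty$ and (2.8) holds for small $u$. Then for all large $\ell$ and all $\lambda\le\lambda_0(\ell)$, a noise block $e$ of length $\ell$ satisfies*
$$\mathrm E\exp\big(\Delta_W(\theta,\sqrt\lambda e)/\lambda\big)\le\exp\big(\ell\Lambda(\theta,\nabla W(\theta))+\ell\eta\big)\quad\text{for all }\theta.\tag{2.9}$$

By (2.2), $\Delta_W(\theta,\sqrt\lambda e)/\lambda\to\nabla W(\theta)\cdot q(\theta,e)$, uniformly in $\theta$ and in bounded $e$. In particular, (2.8) and Lemma 4.2 imply $2M(\theta,\nabla W(\theta),\cdot)\le\rho'I$.

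If $\kappa=\infty$, the integrand in (2.9) is dominated by the integrable function $\exp(\rho'\|e\|^2/2)$. This is where the inequality for large bursts is needed. If $\kappa<\infty$, then $e$ is bounded, and for $\kappa\ge\kappa_0(\eta)$ its density relative to the Gaussian law is at most $e^{\ell\eta/2}$. In both cases we may pass to the limit uniformly in $\theta$, and (2.9) follows from Lemma 4.2.ii.

**Step 6** *The lower bounds of both theorems hold.*

Let $D'\subset\operatorname{int}D$ be compact. Let $J$ be a barrier for $D'$ in the Gaussian case, and a frozen barrier for $D'$ in the truncated case. In view of Step 1.ii it is enough to show, for $0<w<J(\theta^*)$, that $\mathrm P(\tau\le e^{w/\lambda})\to0$. In the truncated case $\kappa$ is fixed and sufficiently large.

The constants are chosen in the following order. Take $w_1>w$, $\rho<1$ and an open neighborhood $U$ of $\theta^*$ with $\rho J>w_1$ on $U$. We may assume that $L$ has compact support. By (1.2) and (2.1), for small $\beta>0$ the function $W_0=\beta L$ satisfies (2.8) for all $u$, and for some $h>0$
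$$\Lambda(\theta,\nabla W_0(\theta))\le-2h\quad\text{on }D\setminus U .$$
Choose $T$ with $hT>2\sup|W_0|+1+w_1$, and put $N=\lfloor T/\lambda\rfloor$. Take $\eta<\min(h,1)$ with $(3+2T)\eta<w_1-w$, and let $W$ be given by Step 4.

Fix $n\ge N$. We have $|\xi_s|^2\le C\lambda\sum_{i<s}a^{s-i}|e_i|^2$. An exponential Markov inequality therefore gives an $R$, independent of $n$ and $\lambda$, such that
$$|\xi_{n-N}|^2+\sum_{i=n-N}^{n-1}|u_i|^2\le R\tag{2.10}$$
except on an event of probability at most $e^{-w_1/\lambda}$.

Suppose that $\tau=n$ and that (2.10) holds. By (2.1), one of the $\ell$ residue classes modulo $\ell$ in $[n-N,n-1]$, say $t_0<\dots<t_K$, satisfies
$$\sum_k|\xi_{t_k}|^2\le c_1R/\ell .$$
Let $u^{(k)}$ be the input on $[t_k,t_{k+1})$ for $k<K$, and let $u^{(K)}$ be the input on $[t_K,n)$. From (2.4) and the Cauchy–Schwarz inequality,
$$\sum_{k<K}|\theta_{t_{k+1}}-\Psi(\theta_{t_k},u^{(k)})|\le C_R'\ell^{-1/2}.$$
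Fix $\ell$ so large that Step 5 applies to both $W$ and $W_0$, and that for both functions and every $i$
$$\sum_{k=i}^{K-1}\Delta_W(\theta_{t_k},u^{(k)})\ge W(\theta_{t_K})-W(\theta_{t_i})-\eta.\tag{2.11}$$

We may also arrange that
$$J(\theta_{t_K})\le\tfrac12\|u^{(K)}\|^2.\tag{2.12}$$
In the Gaussian case, (2.3) shows that the burst from $\theta_{t_K}$ with input $u^{(K)}$ passes within $O(\ell^{-1/2})$ of $\theta_n\notin D$. For large $\ell$ it leaves $D'$, and (1.6) applies. In the truncated case each step of the estimator is $O(\lambda)$, so $J(\theta_{t_K})=0$ for small $\lambda$.

The grid is random, so we estimate the probability for each deterministic grid and add the results. There are two cases.

Suppose first that no $\theta_{t_k}$ belongs to $U$. Then (2.11) gives $\sum_{k<K}\Delta_{W_0}\ge-2\sup|W_0|-1$. Successive conditioning and (2.9) give
$$\mathrm E\prod_{k<K}\mathbf 1\{\theta_{t_k}\in D\setminus U\}\exp\big(\Delta_{W_0}(\theta_{t_k},u^{(k)})/\lambda\big)\le e^{-h(N-2\ell)}.$$
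By the choice of $T$, this case has probability at most $C_\ell e^{-w_1/\lambda}$.

Suppose next that $\theta_{t_i}\in U$ for some $i$. By (2.7), (2.11) and (2.12),
$$Z=\sum_{k=i}^{K-1}\Delta_W(\theta_{t_k},u^{(k)})+\tfrac12\rho\|u^{(K)}\|^2\ \ge\ \rho J(\theta_{t_i})-3\eta\ \ge\ w_1-3\eta .$$
For deterministic $t_i$, (2.7) and (2.9) give $\mathrm Ee^{Z/\lambda}\le e^{2\eta N}(1-\rho)^{-m\ell/2}$. There are at most $N$ choices of $t_i$, and $t_i$ determines the grid. So this case has probability at most
$$C_\ell N\exp\big(-(w_1-(3+2T)\eta)/\lambda\big).$$
Summing over $N\le n\le e^{w/\lambda}$ gives a quantity which tends to zero.

It remains to treat $n<N$. Extend the trajectory to negative times by $\theta_i=\theta_0$, $\xi_i=0$, $u_i=0$. Repeat the second case on the window $[-\ell,n-1]$, starting from $t_0<0$. The first block is partly zero, and we bound its contribution by (2.8). This gives
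$$\mathrm P(\tau=n)\le e^{-w_1/\lambda}+C_\ell\exp\big(-(\rho J(\theta_0)-(3+2T)\eta)/\lambda\big).$$
If $\theta_0=\theta^*$, then $\mathrm P(\tau<N)\to0$ follows.

Otherwise choose $L(\theta_0)<c'<c<\min_{\partial D}L$ with $L(\theta^*)\notin[c',c]$, and use in place of $J$ the function
$$J'=\beta'\min\{(c-L)^+,\,c-c'\}\,\mathbf 1_D .$$
For small $\beta'>0$, (1.2) and Step 1.i show that it is a barrier for a compact subset of $\operatorname{int}D$, and $J'(\theta_0)>0$. The last estimate, with $\eta$ decreased if necessary, gives $\mathrm P(\tau<N)\to0$. This completes Step 6.

The lower bound on $\mathrm E\tau$ follows from the bound in probability. For a nested family, $r\mapsto V(D_r)$ is monotone, and $V^-(D_r)=V(D_r)$ wherever it is continuous from the left. Theorems 1.1 and 1.2 are proved. ∎

**Proof of Corollary 1.3:** The vectors $v$ with $\Lambda(\theta,v)\le0$, $\theta\in D$, are bounded. On any interval $[-C,1]$ we have $-\log(1-x)\ge x+cx^2$ with some $c>0$. By Condition 1.3 and compactness, $\int\operatorname{tr}M^2d\omega$ is at least a positive multiple of $|v|^2$. Hence these vectors satisfy
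$$0\ge\Lambda(\theta,v)\ge-|v||G(\theta)|+c'|v|^2,$$
so that $|v|\le|G(\theta)|/c'$. Since $G(\theta^*)=0$, all frozen barriers for sets close enough to $\theta^*$ have Lipschitz constant at most $1/(2c_1)$. Parts i and ii of Step 1 finish the proof. ∎

## 3 An Autoregressive Estimation Scheme

We first check Condition 1.3 for prediction error methods. Let $y=H_{\theta^*}e$ be a scalar system, where $H_\theta(z)$ is rational and smoothly parametrized, has no poles or zeros in $|z|\le1$, and satisfies $H_\theta(0)=1$. The frozen residual is $\varepsilon=H_\theta^{-1}y$. The correction term is $-\Gamma(\theta)\,\varepsilon\,\partial_\theta\varepsilon$, with a nonsingular matrix $\Gamma(\theta)$. Consequently
$$M(\theta,v,\omega)=|H_{\theta^*}/H_\theta|^2\,\operatorname{Re}\big(v^T\Gamma\,\partial_\theta\log H_\theta\big),\qquad z=e^{i\omega}.$$
The function in parentheses is analytic in the closed disc and vanishes at $0$. If the Fisher information at $\theta$ is nonsingular and $v\neq0$, it does not vanish identically. Its real part then takes both signs on the circle, which gives Condition 1.3.

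Now consider an autoregression with standard Gaussian noise and its LMS estimator:
$$y_n=\theta^{*T}\phi_n+e_n,\qquad\theta_{n+1}=\theta_n+\lambda\phi_n(y_n-\theta_n^T\phi_n).\tag{3.1}$$
Here $\phi_n=(y_{n-1},\dots,y_{n-p})^T$ and $\phi_0=0$. For a vector $v$ write $v(z)=\sum_{j=1}^pv_jz^j$. We assume that $\alpha(z)=1-\theta^*(z)$ has no zeros in $|z|\le1$, and we put
$$r_0=p^{-1/2}\min_{|z|=1}|\alpha(z)|,\qquad\tilde\theta=\theta-\theta^*,\qquad D_r=\{|\tilde\theta|\le r\}.$$
The number $r_0$ is the complex stability radius, that is, the distance from $\theta^*$ to the unstable complex coefficient vectors.

For $r<r_0$ every model in $D_r$ is stable, so Condition 1.3 holds. Condition 1.1 holds with the state $x_{n+1}=(y_n,\phi_n)$, since $A$ is constant and stable. The mean field is a negative definite matrix times $\tilde\theta$, so Condition 1.4 holds with $L=|\tilde\theta|^2$.

**Theorem 3.1** *For the scheme (3.1) let $0<r<r_0$ and $\theta_0\in\operatorname{int}D_r$.*

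i. *We always have $\overline V(D_r)\ge r^2$.*

ii. *If $r\le r_0/2$, then $V^-(D_r)=V(D_r)=\overline V(D_r)=r^2$. Hence $\lambda\log\tau\to r^2$ in probability and $\lambda\log\mathrm E\tau\to r^2$.*

iii. *Assume that $\theta_j^*\ge0$ for all $j$, or that $(-1)^j\theta_j^*\ge0$ for all $j$. If $r>r_0/2$, then*
$$\limsup_{\lambda\to0}\lambda\log\mathrm E\tau\le V(D_r)<r^2\le\overline V(D_r).$$

iv. *If $p=1$, $\theta^*=0$ and $1/2\le r<1$, then $\overline V(D_r)=\frac14-\frac12\log(2-2r)$.*

Part iii covers all first order autoregressions, and white noise fitted with any order. In part iv the frozen-parameter exponent tends to infinity as $r\to1$, while $V(D_r)$ stays below $1$. For other sign patterns we do not determine the largest radius at which the conclusion of part ii holds.

The threshold is explained by the *mirror model* $2\theta-\theta^*$. The cheapest slow escape makes the data imitate this model when the estimate is $\theta$. Once the mirror model is unstable, the imitation makes the data grow exponentially, and the steps of the algorithm are no longer small.

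We prove the theorem through three lemmas.

**Lemma 3.2** *The function $(r^2-|\tilde\theta|^2)^+$ is a frozen barrier for $D_r$. Every frozen barrier satisfies*
$$J(\theta^*)\le J(\theta)+|\tilde\theta|^2\quad\text{for }|\tilde\theta|\le r_0/2.\tag{3.2}$$

**Proof:** On the unit circle we have
$$M(\theta,v,\omega)=\frac{\operatorname{Re}\big(v(z)\overline{(\alpha(z)-\tilde\theta(z))}\big)}{|\alpha(z)|^2},\qquad1-2M(\theta,2\tilde\theta,\omega)=\frac{|\alpha(z)-2\tilde\theta(z)|^2}{|\alpha(z)|^2}.$$
Jensen's formula gives $\Lambda(\theta,2\tilde\theta)\le0$, which is the first claim.

If $|\tilde\theta|<r_0/2$, then $\alpha(z)-2\tilde\theta(z)$ has no zeros in the closed disc, so $\Lambda(\theta,2\tilde\theta)=0$. Let $g(\theta)$ be the gradient of $\Lambda(\theta,\cdot)$ at $2\tilde\theta$. The function $v(z)/(\alpha(z)-2\tilde\theta(z))$ has mean zero on the circle, so
$$v\cdot g(\theta)=\frac1{2\pi}\int_0^{2\pi}\frac{\operatorname{Re}\big(v(z)\overline{\tilde\theta(z)}\big)}{|\alpha(z)-2\tilde\theta(z)|^2}\,d\omega .$$
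Thus $\tilde\theta\cdot g>0$ for $\theta\ne\theta^*$, and the backward orbits of $g$ converge to $\theta^*$.

By convexity, (1.4) implies $(-\nabla J-2\tilde\theta)\cdot g\le0$ almost everywhere. By the monotonicity principle of Step 1, $J+|\tilde\theta|^2$ is nondecreasing along the orbits of $g$. This proves (3.2) in the open ball, and continuity extends it to the boundary. ∎

The next lemma combines the one-step energy relation of the LMS algorithm (cf. [15]) with a storage function whose weight vanishes on the boundary.

**Lemma 3.3** *If $r\le r_0/2$, then $J=(r^2-|\tilde\theta|^2)^+$ is a barrier for $D_r$.*

**Proof:** A burst is a solution of (3.1) with $\lambda=1$ and $e=u$. Since $J\le r^2$, we may assume that it starts in $D_r$ and that $\frac12\|u\|^2<r^2$. Causality and Parseval's identity give $\sum_{k\le n}|\phi_k|^2\le r_0^{-2}\sum_{k<n}u_k^2$. Therefore
$$\Pi_n=\frac12\sum_{k<n}u_k^2-2r^2\sum_{k<n}|\phi_k|^2\quad\text{satisfies}\quad2r^2|\phi_n|^2\le\Pi_n<r^2.\tag{3.3}$$
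Define
$$Y_n=(r^2-|\tilde\theta_n|^2)(1-\Pi_n/r^2).$$
Then $Y_0=J(\theta_0)$, and $Y_n\le J(\theta_n)$ while $\theta_n\in D_r$. We claim that
$$Y_n-Y_{n+1}\le\tfrac12u_n^2\quad\text{if }\theta_n,\theta_{n+1}\in D_r.\tag{3.4}$$

Write $s=|\phi_n|$, $t=|\tilde\theta_{n+1}|^2/r^2$ and $d=|\tilde\theta_{n+1}|^2-|\tilde\theta_n|^2$. By (3.3), $s^2<1/2$. We have
$$Y_n-Y_{n+1}=d(1-\Pi_n/r^2)+(1-t)\big(\tfrac12u_n^2-2r^2s^2\big).$$
If $d\le0$, then (3.4) is immediate. If $d>0$, then $s>0$, and by (3.3) it is enough to prove
$$d(1-2s^2)\le\tfrac12tu_n^2+2(1-t)r^2s^2.\tag{3.5}$$

Let $x$ and $x'$ be the components of $\tilde\theta_n$ and $\tilde\theta_{n+1}$ along $\phi_n/s$, and put $\varepsilon=u_n-sx$. Then $x'=x+s\varepsilon$, $d=x'^2-x^2$ and $x'^2/r^2\le t\le1$. The right hand side of (3.5) is affine in $t$, so we check the two endpoints.

At $t=1$, inequality (3.5) follows from
$$d=2u_n\varepsilon-(2-s^2)\varepsilon^2\le u_n^2/(2-s^2).$$
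At $t=x'^2/r^2$, the right hand side of (3.5) is
$$\frac{x'^2u_n^2}{2r^2}+2r^2s^2-2x'^2s^2\ \ge\ 2x'u_ns-2x'^2s^2=2x'(x'-x)(1-s^2)\ \ge\ d(1-s^2).$$
This proves (3.4).

If the burst stays in $D_r$, summing (3.4) gives (1.5). Suppose instead that it first leaves at time $n+1$. Replacing $u_n$ by $0$ would keep $\theta_{n+1}$ in $D_r$, because $s^2<1$. So some multiple $cu_n$ with $0\le c<1$ puts $\theta_{n+1}$ on the boundary, where $Y_{n+1}=0$. Summing (3.4) for this smaller input gives (1.6), and hence (1.5). ∎

**Lemma 3.4** *If all $\theta_j^*\ge0$ and $r_0/2<r<r_0$, then $V(D_r)<r^2$.*

**Proof:** In this case $r_0=\alpha(1)/\sqrt p$. Start a burst at
$$\tilde\theta_0=\frac{\alpha(1)}{2p}(1,\dots,1)^T,\qquad\text{so that}\quad|\tilde\theta_0|=r_0/2 .$$
Take $u_0=\eta>0$ and $u_k=2\tilde\theta_k^T\phi_k$ for $k\ge1$. Put $b_k=\theta^*+2\tilde\theta_k$ and $\delta_k=\theta_{k+1}-\theta_k$. Then $\delta_0=0$, and for $k\ge1$
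$$y_k=b_k^T\phi_k,\qquad\delta_k=\phi_k\phi_k^T\tilde\theta_k,\qquad|\tilde\theta_{k+1}|^2-|\tilde\theta_k|^2=\tfrac12u_k^2+|\delta_k|^2.\tag{3.6}$$
All entries are polynomials in $\eta$ with nonnegative coefficients. So for each $n\ge2$ there is a unique $\eta_n>0$ for which $|\tilde\theta_n|=r$. For any larger $\eta$, the burst with input $u_0,\dots,u_{n-1}$ leaves $D_r$. Letting $\eta\downarrow\eta_n$ and combining (1.6), (3.2) and (3.6), we get
$$V(D_r)\le r^2+\tfrac12\eta_n^2-\sum_{k<n}|\delta_k|^2 .$$
It remains to show that for large $n$ one of these steps is longer than $\eta_n$.

The entries of $b_0$ are positive and have sum one, and those of $b_k$ are nondecreasing in $k$. Let $S_k\ge1$ be the sum of the entries of $b_k$, and let $\mu_k$ be the smallest entry of $\phi_k$. Then $y_k\ge S_k\mu_k$, so $\mu_k$ is nondecreasing. Moreover, with $c>0$ independent of $\eta$,
$$\mu_p\ge c\eta,\qquad\mu_{k+p}\ge S_k\mu_k,\qquad|\delta_k|\ge c\mu_k^2 .$$
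The steps have nonnegative entries, so these inequalities imply $(n-p)\eta_n^2\le C$. Hence $\eta_n\to0$.

Suppose that $|\delta_k|\le\eta_n$ for all $k<n$, and put $d=(r-r_0/2)/2$. For the last $\lfloor d/\eta_n\rfloor$ indices $k<n$ we then have $|\theta_k-\theta_0|\ge d$. For these indices $S_k\ge1+2d$ and $k\ge d/\eta_n\ge p$, provided $n$ is large. Therefore
$$\mu_{n-1}\ge c\eta_n(1+2d)^{d/(p\eta_n)-3}.$$
The right hand side tends to infinity with $n$. This contradicts $c\mu_{n-1}^2\le|\delta_{n-1}|\le\eta_n$. ∎

**Proof of Theorem 3.1:** Part i is contained in Lemma 3.2.

For $r\le r_0/2$, (3.2) at a boundary point gives $\overline V(D_r)\le r^2$. Lemma 3.3 for smaller radii gives $V^-(D_r)\ge r^2$. Together with Theorem 1.1 this proves part ii.

Part iii follows from Lemma 3.4 and Theorem 1.1. The alternating case reduces to the nonnegative one by the substitution $y_n\mapsto(-1)^ny_n$, $\theta_j\mapsto(-1)^j\theta_j$.

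In part iv we have $M=v(\cos\omega-\theta)$. For $1/2\le\theta<1$ the constraint $2M\le1$ forces $v\le1/(2-2\theta)$. At this value
$$1-2M=\frac{|1-e^{i\omega}|^2}{2-2\theta},\qquad\Lambda=\tfrac12\log(2-2\theta)\le0 .$$
In view of (3.2) and symmetry, the supremum defining $\overline V$ is attained by the even function with slope $-2\theta$ on $[0,1/2]$, slope $-1/(2-2\theta)$ on $[1/2,r]$, and value $0$ from $r$ on. Integration gives the formula. ∎

## 4 Appendix: Two Auxiliary Lemmas

**Lemma 4.1** *Under Condition 1.1 the estimates (2.1), (2.2) and (2.3) hold, with constants independent of the length of the input.*

**Proof:** If nonnegative sequences satisfy $z_{n+1}\le az_n+w_n$, then Young's inequality gives
$$\sum_{j\le n}z_j^2\le C\Big(z_0^2+\sum_{j<n}w_j^2\Big).\tag{4.1}$$
Apply this to $|\xi_n|$ and use $|Q(\theta,\xi)|\le C|\xi|^2$. This proves (2.1).

Along a burst $|\theta_n-\theta|\le c_1\|u\|^2$, so
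$$|\xi_{n+1}-\overline\xi_{n+1}|\le a|\xi_n-\overline\xi_n|+C\|u\|^2(|\xi_n|+|u_n|).$$
By (4.1), $\|\xi-\overline\xi\|\le C\|u\|^3$. Summing $|Q(\theta_n,\xi_{n+1})-Q(\theta,\overline\xi_{n+1})|$ gives (2.2).

For (2.3) put $z_n=|\xi_n-\xi_n'|$, $d_n=|\theta_n-\theta_n'|$, $g_n=|\xi_n|+|\xi_n'|+|u_n|$ and $s=|\xi_0|+\|u\|$. Then $\sum g_n^2\le Cs^2$, $d_0=0$, and
$$z_{n+1}\le az_n+Cg_nd_n,\qquad d_{n+1}\le d_n+Cg_n(z_n+g_nd_n).$$
The Cauchy–Schwarz inequality and (4.1) give
$$d_n^2\le Cs^2\Big(|\xi_0|^2+\sum_{j<n}g_j^2d_j^2\Big).$$
The discrete Gronwall lemma yields $d_n^2\le Cs^2|\xi_0|^2\exp(Cs^4)$, which is (2.3). ∎

The second lemma is a form of Szegő's limit theorem. For a standard Gaussian block $e$ of length $\ell$ let
$$\Lambda_\ell(\theta,v)=\ell^{-1}\log\mathrm E\exp(v\cdot q(\theta,e)).$$

**Lemma 4.2** *Assume Condition 1.1.*

i. *We have $v\cdot q(\theta,u)\le c\|u\|^2$ for all $u$ if and only if $M(\theta,v,\omega)\le cI$ for all $\omega$.*

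ii. *For $\rho<1$, $\Lambda_\ell\to\Lambda$ uniformly on any set where $v$ is bounded and $2M(\theta,v,\cdot)\le\rho I$.*

iii. *If $\Lambda_\ell(\theta,v)\le0$ for all $\ell$, then $\Lambda(\theta,v)\le0$.*

**Proof:** With $\hat u=\sum u_ne^{in\omega}$, Parseval's identity gives
$$v\cdot q(\theta,u)=\frac1{2\pi}\int_0^{2\pi}\hat u^*M\hat u\,d\omega .$$
On inputs of length $\ell$ this is the quadratic form of a real symmetric block Toeplitz matrix $M_\ell$ with symbol $M$. Sufficiency in part i is clear. For necessity, extend the inequality to complex inputs and test it on long sinusoids.

If $2M_\ell<I$, then $\Lambda_\ell=-(2\ell)^{-1}\log\det(I-2M_\ell)$. Otherwise $\Lambda_\ell=\infty$. The Fourier coefficients of $M$ are $O(a^{|k|})$, uniformly for bounded $v$. Hence for each $j$
$$\ell^{-1}\operatorname{tr}M_\ell^j=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}M^j\,d\omega+O(1/\ell).$$
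Approximating $\log(1-x)$ by polynomials on $[-C,\rho]$ proves part ii.

In part iii, finiteness of all $\Lambda_\ell$ and part i give $2M\le I$. By convexity $\Lambda_\ell(\theta,\rho v)\le0$ for $0<\rho<1$, so $\Lambda(\theta,\rho v)\le0$ by part ii. Let $\rho\uparrow1$ and apply Fatou's lemma. ∎

## References

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In *Proceedings of the 41st International Conference on Machine Learning*, 2024.

[2] G. Barles and B. Perthame. Exit time problems in optimal control and vanishing viscosity method, *SIAM J. Control Optim.* **26** (1988), 1133–1148.

[3] B. Bercu, F. Gamboa, and A. Rouault. Large deviations for quadratic forms of stationary Gaussian processes, *Stochastic Process. Appl.* **71** (1997), 75–90.

[4] F. Bouchet, T. Grafke, T. Tangarife, and E. Vanden-Eijnden. Large deviations in fast–slow systems, *J. Stat. Phys.* **162** (2016), 793–812.

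[5] W. Bryc and A. Dembo. Large deviations for quadratic functionals of Gaussian processes, *J. Theoret. Probab.* **10** (1997), 307–332.

[6] H.N. Chau, C. Kumar, M. Rásonyi, and S. Sabanis. On fixed gain recursive estimators with discontinuity in the parameters, *ESAIM Probab. Stat.* **23** (2019), 217–244.

[7] I.-K. Cho, N. Williams, and T.J. Sargent. Escaping Nash inflation, *Rev. Econom. Stud.* **69** (2002), 1–40.

[8] P. Dupuis and H.J. Kushner. Stochastic approximation and large deviations: upper bounds and w.p.1 convergence, *SIAM J. Control Optim.* **27** (1989), 1108–1135.

[9] M.I. Freidlin and A.D. Wentzell. *Random Perturbations of Dynamical Systems.* New York: Springer-Verlag, 1984.

[10] L. Gerencsér. On fixed gain recursive estimation processes, *J. Math. Systems Estim. Control* **6(3)** (1996), 1–31.

[11] Y. Kifer. Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging, *Mem. Amer. Math. Soc.* **201** (2009).

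[12] X. Li and W.B. Wu. Gaussian limits for SGD without stationary moments, 2026. arXiv:2610.05599.

[13] L. Ljung. Analysis of recursive stochastic algorithms, *IEEE Trans. Automat. Control* **22** (1977), 551–575.

[14] J. Lynch and J. Sethuraman. Large deviations for processes with independent increments, *Ann. Probab.* **15** (1987), 610–627.

[15] M. Rupp and A.H. Sayed. A time-domain feedback analysis of filtered-error adaptive gradient algorithms, *IEEE Trans. Signal Process.* **44** (1996), 1428–1439.

[16] J.C. Willems. Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.* **45** (1972), 321–351.

[17] N. Williams. Escape dynamics in learning models, *Rev. Econom. Stud.* **86** (2019), 882–912.
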